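# Regression with unknown random design: a minimax study below the continuity threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a bounded regression function in a Besov ball $B^s_{\pi,r}(L)$ on the unit cube of $\mathbb R^d$, with $s<d/\pi$, under the Lebesgue $\mathbb L^p$ risk, $1<p<\infty$. Among $m$ design points, $n$ carry a response. The design density $g$ is unknown and is constrained only by bounds on $\|g\|_a$ and $\|1/g\|_b$, with $a$ and $b$ not both infinite. We prove that the minimax risk is of order $n^{-sp/(2s+d)}+(m\ln m)^{-\rho}$ for an explicit $\rho$, with another explicit power of the logarithm when $a=\infty$. This holds for $m=n$, and for all $m\ge n$ if $d/(s\pi)+1/b<(2s+d)/(sp)$. Under this last condition, the second term is absent when $g$ is known or when $s>d/\pi$. Thus knowledge of the design, or unlabeled design points, can improve the minimax rate by a power of $n$.

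**Key Words:** Regression with random design, minimax rate of convergence, Besov spaces, unlabeled data, moment matching.

**AMS subject classification:** 62G08, 62C20.

## 1 Motivation

Let $X_1,\dots,X_m$ be i.i.d. with density $g$ on $\Omega=[0,1)^d$. We observe these points and, for some $n\le m$, the responses

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the $\xi_i$ are i.i.d. standard Gaussian and independent of the design. The function $f$ lies in a uniformly bounded Besov ball $\mathcal F$, and the error is measured by $\|\hat f-f\|_p^p=\int_\Omega|\hat f-f|^p$.

For $d=1$ and $\pi\ge p$, Chesneau (2006, Theorem 3.1) obtains the usual rate $n^{-sp/(2s+1)}$ as soon as $1/g\in\mathbb L^{\max(p,2)-1}$. His theorem allows every $s>0$ and puts no upper bound on $g$. However, his estimator divides $Y_i$ by $g(X_i)$, so it needs $g$. The design is ancillary and $g$ cancels from every likelihood ratio, so one could expect this requirement to be removable. We show that it is not, and we compute the price of removing it.

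For $1\le a\le\infty$, $0<b\le\infty$ and $\Gamma>1$, let $\mathcal G$ be the set of densities with $\|g\|_a\le\Gamma$ and $\|1/g\|_b\le\Gamma$. We compare the risks for an unknown and for a known design:

$$\mathcal R_{n,m}=\inf_{\hat f}\sup_{g\in\mathcal G}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_p^p,\qquad \mathcal R_n^\circ=\sup_{g\in\mathcal G}\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_p^p .$$

Estimators may be randomized. Then $\mathcal R_n^\circ$ does not depend on $m$, and $\mathcal R_n^\circ\le\mathcal R_{n,m}$. Here are three consequences of Theorem 3.1 for $p=\pi=2$.

* Let $d=1$, $s<1/2$, $a=\infty$ and $b=1$. This is Chesneau's assumption with $g$ bounded. His rate $n^{-2s/(2s+1)}$ becomes $\mathcal R_{n,n}\asymp n^{-s}(\ln n)^{s-1}$ when $g$ is unknown.
* Let $s<d/4$, $a=2$ and $b=\infty$, so that $g$ is bounded from below. Then $\mathcal R_n^\circ\asymp n^{-2s/(2s+d)}$, whereas $\mathcal R_{n,n}\asymp(n\ln n)^{-s/(d-s)}$. The first rate is recovered if and only if $m\ln m$ is at least of order $n^{2(d-s)/(2s+d)}$.
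* Let $s<d/2$, $a=1$ and $b=\infty$. Then $\mathcal R_n^\circ\asymp n^{-2s/(2s+d)}$, but $\mathcal R_{n,m}\asymp1$ for every $m$.

The reason is that, for $s<d/\pi$, the function $f$ can change sign on many tiny sets at a small cost in Besov norm. If $g$ has spikes on these sets, they supply a large part of the responses. An estimator must then discount the points that come from spikes.

Vanishing designs have been studied by Gaïffas (2005) and Antoniadis et al. (2014). Our loss also places the problem within covariate shift, where Pathak et al. (2022) and Zamolodtchikov (2026) treat Hölder classes. Ma et al. (2023) treat bounded reproducing kernels, and find that a bounded likelihood ratio need not be known to reach the optimal rate up to a logarithm. For discontinuous functions, see del Álamo et al. (2021) in white noise and Hu et al. (2022) for densities bounded above and below.

Knowledge of the design is known to matter for real-valued functionals (Robins and Ritov, 1997). Aronow and Lopatto (2026) use moment matching over rough designs for variance estimation. Singh et al. (2008) and Göpfert et al. (2019) obtain faster rates from unlabeled data by linking the regression function to the design. No such link is assumed here. To our knowledge, neither the gap between $\mathcal R_{n,m}$ and $\mathcal R_n^\circ$ nor its order has been established before.

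An effective sample size $m\ln m$ is familiar from the estimation of unseen species (Valiant and Valiant, 2011; Orlitsky et al., 2016; Wu and Yang, 2019). We borrow from that work the use of alternating weights and of moment matching for Poisson mixtures. In our lower bound, these mixtures must be coupled with a smooth random function whose transition layers do not reveal its sign.

Section 2 collects facts on polynomials and function spaces. Section 3 states the minimax results and derives them from several propositions, which are proved in Section 4.

## 2 Polynomials and function spaces

The positive constants $c,C$ may change from line to line. They depend only on fixed parameters, and never on $n,m,f,g$ or on the tuning parameters $t,K,j,\ell$. We write $\asymp$ for two-sided bounds with such constants, $|A|$ for Lebesgue measure, $\mu(A)=\int_Ag$, and $[Z]_u=(\mathbb E|Z|^u)^{1/u}$.

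### 2.1 Piecewise polynomials and extrapolation

Fix an integer $N>s$. Let $\mathcal D_j$ be the partition of $\Omega$ into cubes of volume $2^{-jd}$, which we call a dyadic volume. Let $\Pi_j$ be the orthogonal projection of $\mathbb L^2(\Omega)$ onto the functions that are polynomials of degree less than $N$ on each cube of $\mathcal D_j$.

**Lemma 2.1.** *If $h=\Pi_kh$ and the measure $\nu$ satisfies $\nu(J)\le A|J|$ for all $J\in\mathcal D_k$, then $\int|h|^\pi d\nu\le CA\|h\|_\pi^\pi$.*

Indeed, equivalence of norms gives $|J|\sup_J|h|^\pi\le C\int_J|h|^\pi$.

We use three classical facts on polynomials $P$ of degree at most $k$ (see DeVore and Lorentz, 1993).

* If $|P|\le1$ on $[0,1]$, then $|P'|\le2k^2$ on $[0,1]$.
* If $|P|\le1$ on $[0,1]$, the absolute values of its coefficients have sum at most $C^k$.
* If $|P|\le1$ on $[1,K^2]$, then $|P(0)|\le((K+1)/(K-1))^k$.

The Fejér polynomial $F_k$, of degree $k-1$, is defined by $F_k(\sin^2x)=\sin^2(kx)/(k\sin x)^2$. It satisfies $F_k(0)=1$ and, on $[0,1]$,

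$$0\le F_k(x)\le\min\big(1,(k^2x)^{-1}\big),\qquad 1-F_k(x)\le2k^2x.\tag{2.1}$$

**Lemma 2.2.** *For integers $A\ge0$ and $K\ge2$, there is a signed measure $\Lambda$ on $[1,K^2]$ such that $\int y^Ad|\Lambda|\le9^{A+1}$ and $\int P\,d\Lambda=P(0)$ for every polynomial $P$ of degree at most $K$.*

### 2.2 Function spaces

**Definition 2.1.** Let $1\le\pi<\infty$ and $1\le r\le\infty$, and let $\omega_N(f,t)_\pi$ be the $N$-th modulus of smoothness in $\mathbb L^\pi(\Omega)$. We denote by $|f|_B$ the norm of $t^{-s}\omega_N(f,t)_\pi$ in $\mathbb L^r((0,1),dt/t)$. For fixed $L,H>0$, we set

$$\mathcal F=\{f:\ |f|_B\le L,\ \|f\|_\infty\le H\},\qquad \kappa=s\pi/d.$$

**Lemma 2.3.** *(i) For $f\in\mathcal F$, we have $\|f-\Pi_jf\|_\pi^\pi\le C2^{-jd\kappa}$ and $\|\Pi_jf\|_\infty\le C$.*

*(ii) Let $0<\delta\le1$. If $h$ is smooth, is supported in a closed set $S$, and has derivatives of order $k$ bounded by $C\delta^{-k/d}$ for $0\le k\le N$, then $|h|_B^\pi\le C|S|\delta^{-\kappa}$.*

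Part (i) is the standard Whitney estimate (DeVore and Popov, 1988). Part (ii) follows from $\omega_N(h,t)_\pi\le C|S|^{1/\pi}\min(1,t\delta^{-1/d})^N$.

## 3 Minimax study with an unknown design

From now on $1<p<\infty$, $n$ is large enough and $m\ge n$. We set

$$\alpha=\frac s{2s+d},\qquad \eta=\Big(\frac1\kappa+\frac1b\Big)^{-1},\qquad \beta=\frac b{b+1},$$

and, when $\kappa<1$,

$$\theta=\frac{a-1}{a-\kappa},\qquad\rho=\kappa\theta\beta,\qquad 
\psi(m)=\begin{cases}(m\ln m)^{-\rho}&\text{if }a<\infty,\\ m^{-\rho}(\ln m)^{-(2-\kappa)\beta}&\text{if }a=\infty.\end{cases}$$

Here $\beta=1$ if $b=\infty$, and $\theta=1$ if $a=\infty$. Note that $\rho<\eta$ unless $a=b=\infty$. The condition $\alpha p<\eta$ holds, for instance, when $\pi\ge p$ and $b>p/2$.

**Theorem 3.1.** *Let $0<s<d/\pi$ and $(a,b)\ne(\infty,\infty)$. Assume that $m=n$ or that $\alpha p<\eta$. Then*

$$\mathcal R_{n,m}\asymp n^{-\alpha p}+\psi(m).$$

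*Moreover, if $\alpha p<\eta$, then $\mathcal R_n^\circ\asymp n^{-\alpha p}$.*

The next theorem concerns designs for which the usual rate fails even when $g$ is known.

**Theorem 3.2.** *Let $0<s<d/\pi$, $b<\infty$ and $\alpha p>\eta$. Then $\mathcal R_n^\circ\asymp n^{-\eta}$. If also $a<\infty$, then*

$$\mathcal R_{n,m}\asymp n^{-\eta}+\big(m\ln(e+n^\eta m^{-\rho})\big)^{-\rho}.$$

**Proposition 3.1.** *If $s>d/\pi$ and $\alpha p<\eta$, then $\mathcal R_{n,m}\asymp\mathcal R_n^\circ\asymp n^{-\alpha p}$ for every $1\le a\le\infty$.*

### 3.1 Proofs of Theorems 3.1 and 3.2

**The procedure.** We use only the first $n_1=\lfloor n/2\rfloor$ responses. Put $m_0=m/8$. By drawing Poisson sample sizes, we form from the other design points independent Poisson processes $\mathcal N_i$, $i\ge0$, with intensities $2^{-i}m_0\mu$. Their total size has mean $m/4$, so the supply of points is insufficient with probability at most $e^{-cm}$. In that event we return $0$, at a negligible cost. We therefore analyze the procedure with an unlimited supply.

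Let $\hat W$ be a random function built from these processes. It may take negative values, but its mean $W=\mathbb E\hat W$ is nonnegative. We put $d\nu=W\,d\mu$.

Fix $k_0=k_0(d,N)$ so that every polynomial $P$ of degree less than $N$ satisfies $|P|\ge\frac12\sup_\Omega|P|$ on some cube of $\mathcal D_{k_0}$. Let $j\ge k_0$ and $q=2^{-jd}$. For $Q\in\mathcal D_j$, set

$$\hat S_Q(h)=\frac1{n_1q}\sum_{i\le n_1}1_Q(X_i)\hat W(X_i)h(X_i,Y_i).$$

On each $Q^*\in\mathcal D_{j-k_0}$, let $\mathbf p$ be the vector of monomials of degree less than $N$, in the coordinates that map $Q^*$ onto $\Omega$. On $Q^*$, define

$$\tilde f=\mathbf p^T\hat{\mathbf A}^{-1}\hat{\mathbf B},\qquad 
\hat{\mathbf A}=\sum_{Q\subset Q^*}\frac{\hat S_Q(\mathbf p\mathbf p^T)}{\hat S_Q(1)},\qquad 
\hat{\mathbf B}=\sum_{Q\subset Q^*}\frac{\hat S_Q(y\mathbf p)}{\hat S_Q(1)},\tag{3.1}$$

with $\tilde f=0$ if this is undefined. Let $\mathcal E_Q$ be the maximum of $|\hat S_Q(h)-\mathbb E\hat S_Q(h)|$ over the entries $h$ of $\mathbf p\mathbf p^T$ and $y\mathbf p$. We first work at a fixed tolerance $0<t\le1$, with the criterion

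$$V_t(\tilde f)=\mathbb E\big|\{x:\ |\tilde f(x)-f(x)|>t\}\big|.$$

**Proposition 3.2.** *Fix $c_0>0$ and $u,\zeta\ge1$. Let $\ell\ge j$ and $D\ge1$, and assume that $\nu(I)\le2D|I|$ for all $I\in\mathcal D_\ell$. Then, for $f\in\mathcal F$ and with $C$ independent of $D$,*

$$V_t(\tilde f)\le C\Big(\sum_Qq\,1_{\{\nu(Q)<c_0q\}}+t^{-u}\sum_Qq\,\mathbb E\mathcal E_Q^u+t^{-\pi}Dq^\kappa+t^{-\zeta}\int|f-\Pi_\ell f|^\zeta d\nu\Big).\tag{3.2}$$

We now choose the weights. Given $K\ge1$ and $\ell\ge j$, let $\bar g$ be the average of $g$ on the cells of $\mathcal D_\ell$, and put

$$\Delta=2^{-\ell d},\qquad\gamma=(m_0K\Delta)^{-1},\qquad g_\gamma=\max(\bar g,\gamma).$$

On $I\in\mathcal D_\ell$, set

$$\hat W_0=m_0\Delta\,w(\mathcal N_0(I)),\qquad w(k)=\frac1{k+1}\Big(1-\frac{(-K)^{k+1}(k+1)!}{(2k+3)!}\Big).\tag{3.3}$$

The alternating term makes $\mathbb E\hat W_0$ comparable to $1/\bar g$ on cells whose expected count is as small as $1/K$. The price is a factor $e^{2K}$ in the fluctuations.

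**Lemma 3.1 (Moments).** *Let $u\ge2$ be a fixed integer. Then*

$$c/g_\gamma\le W_0=\mathbb E\hat W_0\le2/g_\gamma,\qquad[\hat W_0(x)]_u\le Ce^{2K}/g_\gamma(x).$$

*If $\hat W=\hat W_0$ and $nq\gamma\ge1$, then $\sum_Qq\,\mathbb E\mathcal E_Q^u\le Ce^{2uK}\int(nqg_\gamma)^{-u/2}$.*

**Lemma 3.2 (Bias).** *Let $d\nu=W_0\,d\mu$, $f\in\mathcal F$ and $g\in\mathcal G$. If $\kappa<1$ and $\zeta>\pi\theta$, then*

$$\int|f-\Pi_\ell f|^\zeta d\nu\le C\gamma^{-1}(mK)^{-\kappa\theta}.$$

*If $\kappa>1$, then $\int|f-\Pi_\ell f|^\pi d\nu\le C\Delta^\kappa$.*

Let $b_0=b$ if $b<\infty$, and let $b_0$ be any fixed positive number otherwise. Put $\eta_0=(1/\kappa+1/b_0)^{-1}$. The next two bounds are uniform over $\mathcal F\times\mathcal G$.

**Proposition 3.3.** *Let $\kappa<1$ and fix $\zeta>\max(1,\pi\theta)$. For $0<t\le1$ and $K\ge1$, there is an estimator $\tilde f_t$ with*

$$V_t(\tilde f_t)\le C\Big(\Big(\frac{e^{4K}}{nt^{1/\alpha}}\Big)^{\eta_0}+(mK)^{-\rho}t^{-\zeta\beta}\Big).\tag{3.4}$$

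*If $g$ is known, or if instead $\kappa>1$, the bound holds without its second term.*

**Proposition 3.4.** *Let $\kappa<1$, $a=\infty$ and $b<\infty$. Assume that $m^\rho\le n^{\eta'}$ for a fixed $\eta'\in(0,\eta)$. There is $c_*>0$ such that, for $K=\lceil c_*\ln m\rceil$ and $e^{-K}\le t\le1$, some estimator satisfies $V_t(\tilde f_t)\le C\psi(m)t^{-\pi\beta}$.*

**Proof of the upper bounds.** We combine the tolerances by a variant of the interval methods of Lepski et al. (1997) and Goldenshluger and Nemirovski (1997). Let $\mathcal T$ be the set of numbers $2^{-k}$ in $[n^{-\alpha},1]$. At each $x$, start from $\tilde f_t(x)$ for the smallest $t\in\mathcal T$. Project successively onto the intervals $[\tilde f_t(x)-t,\tilde f_t(x)+t]$, in increasing order of $t$, and finally onto $[-H,H]$. Call the result $\hat f(x)$.

A projection onto an interval containing $f(x)$ does not increase the error. Let $t^*$ be the largest tolerance whose interval misses $f(x)$. The error is at most $2n^{-\alpha}$ if there is none, $4t^*$ if $t^*<1$, and $2H$ if $t^*=1$. Hence

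$$\mathbb E\|\hat f-f\|_p^p\le C\Big(n^{-\alpha p}+\sum_{t\in\mathcal T}t^pV_t(\tilde f_t)\Big).\tag{3.5}$$

Put $\Sigma_n=n^{-\alpha p}+n^{-\eta_0}\sum_{t\in\mathcal T}t^{p-\eta_0/\alpha}$. This is of order $n^{-\min(\alpha p,\eta_0)}$, with an extra factor $\ln n$ if $\alpha p=\eta_0$. If $g$ is known, or if $\kappa>1$, the choice $K=1$ gives risk at most $C\Sigma_n$. Taking $b_0$ large when $b=\infty$, we obtain the upper bounds on $\mathcal R_n^\circ$ and the upper bound of Proposition 3.1.

Now let $g$ be unknown and $\kappa<1$. We may assume $\rho>0$, since the risk is bounded.

If $p\le\beta\pi\theta$, choose $\pi\theta<\zeta<\kappa\theta/\alpha$ and $K=1$. This is possible because $\kappa/\alpha=\pi+2\kappa$. The second term of (3.4) contributes at most $Cm^{-\rho}n^{\alpha(\zeta\beta-p)}\le Cn^{-\alpha p}$ to (3.5). Thus $\mathcal R_{n,m}\le C\Sigma_n$.

If $p>\beta\pi\theta$, choose $\zeta$ with $\zeta\beta<p$. Use (3.4) with the value $K$ for $t\ge e^{-K}$, and with the value $1$ for smaller $t$. For a constant $C_1$, this gives

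$$\mathcal R_{n,m}\le C\big(\Sigma_n+n^{-\eta_0}e^{C_1K}+(mK)^{-\rho}+m^{-\rho}e^{-K(p-\zeta\beta)}\big).$$

The last term is at most $C(mK)^{-\rho}$. Put $x=n^{\eta_0}m^{-\rho}$ and take $K=\max(1,\ln(e+x)/(2C_1))$. Since $(e+x)^{1/2}\le C(1+x/\ln^\rho(e+x))$, in both cases we have

$$\mathcal R_{n,m}\le C\Big(\Sigma_n+\big(m\ln(e+n^{\eta_0}m^{-\rho})\big)^{-\rho}\Big).\tag{3.6}$$

This is the upper bound of Theorem 3.2.

For Theorem 3.1, put $\eta'=\alpha p$ if $\alpha p<\eta$. Otherwise $m=n$, and we put $\eta'=\rho$. Choose $b_0$ with $\eta_0>\eta'$. Then $\Sigma_n\le C(n^{-\alpha p}+\psi(m))$.

If $m^\rho>n^{\eta'}$, then $\eta'=\alpha p$ and (3.6) suffices. If $m^\rho\le n^{\eta'}$, the logarithm in (3.6) is at least $c\ln m$, which settles $a<\infty$. There remains the case $a=\infty$, $p>\pi\beta$, $m^\rho\le n^{\eta'}$. We then use Proposition 3.4 for $t\ge e^{-K}$, and (3.4) with the value $1$ for smaller $t$. The risk is at most

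$$C\big(\Sigma_n+\psi(m)+m^{-\rho-c_*(p-\zeta\beta)}\big)\le C(n^{-\alpha p}+\psi(m)).$$

**Proof of the lower bounds.** They follow from $\mathcal R_{n,m}\ge\mathcal R_n^\circ$ and the next result.

**Proposition 3.5.** *(i) We have $\mathcal R_n^\circ\ge cn^{-\alpha p}$. If $\kappa<1$, then also $\mathcal R_n^\circ\ge cn^{-\eta}$.*

*(ii) Let $\kappa<1$. If $a<\infty$, then*

$$\mathcal R_{n,m}\ge c\big(m\ln(e+n^\eta m^{-\rho})\big)^{-\rho}\ge c\psi(m).$$

*If $a=\infty$ and $b<\infty$, then $\mathcal R_{n,m}\ge c\psi(m)$.*

This proves Theorems 3.1 and 3.2, as well as Proposition 3.1. □

**Remark 3.1.** The proof of Proposition 3.5(ii) does not use the noise, so that bound also holds for exact responses. The assumption $p>1$ enters only through $p>\beta$, so $p=1$ is allowed when $b<\infty$.

**Remark 3.2.** Our estimators use the parameters of $\mathcal F$ and $\mathcal G$, and we do not study adaptation or the case $s=d/\pi$. For $m>n$ and $\alpha p\ge\eta$, we claim the exact order only under the assumptions of Theorem 3.2.

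## 4 Appendix: proofs of the Lemmas and Propositions

**Proof of Lemma 2.2.** Let $P$ have degree at most $K$ and satisfy $|P(y)|\le y^A$ on $[1,K^2]$. By (2.1), the polynomial $P(y)F_K(y/K^2)^A$ is bounded by $1$ there. Its degree is at most $(A+1)K$, and its value at $0$ is $P(0)$. Hence

$$|P(0)|\le\Big(\frac{K+1}{K-1}\Big)^{(A+1)K}\le9^{A+1}.$$

The functional $y^{-A}P\mapsto P(0)$ thus has norm at most $9^{A+1}$ on a subspace of $C([1,K^2])$. The Hahn–Banach and Riesz theorems give $\Lambda$. □

**Proof of Proposition 3.2.** The first term of (3.2) accounts for the cubes $Q^*$ that contain some $Q$ with $\nu(Q)<c_0q$. Consider any other $Q^*$. Let $\nu_Q$ be the normalized restriction of $\nu$ to $Q$, and put

$$\mathbf A=\sum_{Q\subset Q^*}\int\mathbf p\mathbf p^Td\nu_Q,\qquad\mathbf B=\sum_{Q\subset Q^*}\int f\mathbf p\,d\nu_Q,\qquad f^*=\mathbf p^T\mathbf A^{-1}\mathbf B.$$

Both $\mathbf A$ and $\mathbf B$ are bounded. By the choice of $k_0$, the least eigenvalue of $\mathbf A$ is at least $c$. Also $\mathbb E\hat S_Q(1)\ge c_0$ and $|\mathbb E\hat S_Q(h)|\le C\,\mathbb E\hat S_Q(1)$. Therefore, if $\mathcal E_Q\le c_1t$ for all $Q\subset Q^*$, with $c_1$ small, then $|\tilde f-f^*|\le t/3$ on $Q^*$. By Markov's inequality, the second term of (3.2) accounts for the failure of this condition.

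Let $P=\Pi_{j-k_0}f$. The map $f\mapsto f^*$ reproduces polynomials, so on $Q^*$

$$|f^*-P|\le C\max_{Q\subset Q^*}\int\big(|\Pi_\ell f-P|+|f-\Pi_\ell f|\big)d\nu_Q.$$

For any $h$ and fixed $z\ge1$, Jensen's and Markov's inequalities show that the cubes with $\nu(Q)\ge c_0q$ and $\int|h|d\nu_Q>ct$ have total volume at most $Ct^{-z}\int|h|^zd\nu$. With $h=f-\Pi_\ell f$ and $z=\zeta$, this gives the fourth term. With $h=\Pi_\ell f-P$ and $z=\pi$, it gives the third term, by Lemmas 2.1 and 2.3. Finally, $|\{|f-P|>t/3\}|\le Ct^{-\pi}q^\kappa$. □

**Proof of Lemma 3.1.** On a cell $I$, the count $Z=\mathcal N_0(I)$ is Poisson with mean $\lambda=m_0\mu(I)$, and $K\lambda=\bar g/\gamma$. Summing the series gives

$$\bar gW_0=\lambda\,\mathbb Ew(Z)=1-e^{-\lambda}\sum_{k\ge0}\frac{(-K\lambda)^k}{(2k+1)!}=1-e^{-\lambda}\frac{\sin\sqrt{K\lambda}}{\sqrt{K\lambda}}.$$

This lies between $c\min(1,K\lambda)$ and $2\min(1,K\lambda)$, which proves the bounds on $W_0$.

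Since $K^kk!/(2k+1)!\le K^k/k!\le2^{-k}e^{2K}$, we have

$$|w(k)|\le\frac{2e^{2K}}{k+1},\qquad\Big|w(k)-\frac1{k+1}\Big|\le2^{-k}e^{2K}.$$

The inequality $\mathbb E\big[((Z+1)\cdots(Z+u))^{-1}\big]\le\lambda^{-u}$ yields $[(Z+1)^{-1}]_u\le C/\max(1,\lambda)$. The bound on $[\hat W_0]_u$ follows.

For $\lambda\ge1$, we have

$$[\lambda/(Z+1)-1]_u\le[\lambda-Z-1]_{2u}\,[(Z+1)^{-1}]_{2u}\le C\lambda^{-1/2}$$

and $[2^{-Z}]_u\le e^{-\lambda/(2u)}$. For $\lambda<1$, we have $|\lambda w(Z)|\le2e^{2K}$. In all cases,

$$[\lambda w(Z)-\lambda\mathbb Ew(Z)]_u\le Ce^{2K}\max(1,\lambda)^{-1/2}.\tag{4.1}$$

Now consider any weight with $[\hat W(x)]_u\le M/g_\gamma(x)$. Rosenthal's inequality, applied conditionally on $\hat W$, gives

$$\begin{aligned}\mathbb E\big|\hat S_Q(h)-\mathbb E(\hat S_Q(h)\mid\hat W)\big|^u
&\le\frac C{(nq)^{u/2}}\mathbb E\Big(\frac1q\int_Q\hat W^2g\Big)^{u/2}+\frac C{(nq)^{u-1}}\frac1q\int_Q\mathbb E|\hat W|^ug\\
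&\le CM^u\,\frac1q\int_Q(nqg_\gamma)^{-u/2}.\end{aligned}\tag{4.2}$$

The second line uses Minkowski's and Jensen's inequalities, together with $\bar g\le g_\gamma$ and $nqg_\gamma\ge1$.

For $\hat W=\hat W_0$, the conditional mean is $(\Delta/q)\sum_{I\subset Q}h_I\lambda_Iw(Z_I)$. The $h_I$ are bounded and deterministic, and the $Z_I$ are independent. By (4.1) and the Marcinkiewicz–Zygmund inequality, its centered $u$-th absolute moment is at most

$$Ce^{2uK}\frac\Delta q\sum_{I\subset Q}\Big(\frac q\Delta\max(1,\lambda_I)\Big)^{-u/2}.$$

To conclude, note that $(q/\Delta)\max(1,\lambda_I)=m_0q\max(K\gamma,\bar g)\ge nqg_\gamma/8$ on $I$. □

**Proof of Lemma 3.2.** Let $k>\ell$ and $\delta=2^{-kd}$. Each cube of $\mathcal D_k$ has $\nu$-measure at most $2\Delta$. Lemmas 2.1 and 2.3 give

$$\int|\Pi_kf-\Pi_{k-1}f|^\pi d\nu\le C\Delta\delta^{\kappa-1}.\tag{4.3}$$

If $\kappa>1$, we sum the corresponding norms and use that $\Pi_kf\to f$ almost everywhere.

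Let $\kappa<1$, $y>0$ and $k\ge\ell$. Summing the norms in (4.3) up to level $k$ controls $\Pi_kf-\Pi_\ell f$. For $f-\Pi_kf$, we use $\nu(A)\le2\gamma^{-1}\mu(A)\le2\Gamma\gamma^{-1}|A|^{1-1/a}$. We obtain

$$\nu(|f-\Pi_\ell f|>2y)\le\frac C\gamma\Big(1_{\{k>\ell\}}\frac{\delta^{\kappa-1}y^{-\pi}}{mK}+(\delta^\kappa y^{-\pi})^{1-1/a}\Big).$$

Without the indicator, the two terms are equal at a unique $\delta_*>0$, and their common value is $((mK)^\kappa y^\pi)^{-\theta}$. Take the least $k\ge\ell$ with $\delta\le\delta_*$. Then $k=\ell$ or $\delta\asymp\delta_*$, so

$$\nu(|f-\Pi_\ell f|>2y)\le C\gamma^{-1}(mK)^{-\kappa\theta}y^{-\pi\theta}.$$

Since $|f-\Pi_\ell f|\le C$, integration against $y^{\zeta-1}dy$ completes the proof. □

**Proof of Proposition 3.3.** Let $v$ be the expression in parentheses in (3.4), multiplied by a large constant $C_0$. We may assume $v\le1$. Let $q$ be the largest dyadic volume not exceeding $2^{-k_0d}(vt^\pi)^{1/\kappa}$. Choose the integer $\ell$ so that $2^{-d}v^{1/b}<\Gamma\gamma\le v^{1/b}$. Since $1/\alpha=2+\pi/\kappa$,

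$$nqt^2v^{1/b_0}\ge cC_0^{1/\eta_0}e^{4K},\qquad\gamma\ge cv^{1/b_0}.$$

For large $C_0$ we get $nq\gamma\ge8$. Hence $q/\Delta=m_0K\gamma q\ge1$, that is, $\ell\ge j$. We apply (3.2) with $\hat W=\hat W_0$, $D=1$ and an integer $u\ge\max(2,2b_0)$, and bound its four terms.

If $\bar g\ge\gamma$ on half of $Q$, then $\nu(Q)\ge c_0q$ for a suitable $c_0$. Jensen's inequality gives $\|1/\bar g\|_b\le\Gamma$. So the first term is at most $2|\{\bar g<\gamma\}|\le2v$.

By Lemma 3.1, the second term is at most

$$C\int(v^{1/b_0}/g_\gamma)^{u/2}\le Cv\int\bar g^{-b_0}\le Cv.$$

The third is at most $v$. By Lemma 3.2, the fourth is at most $C\gamma^{-1}v^{1/\beta}\le Cv$.

In the two remaining cases, we omit the second term from $v$, which affects only the fourth bound. If $\kappa>1$, take $\zeta=\pi$. The fourth term is then at most $Ct^{-\pi}\Delta^\kappa\le Cv$.

If $g$ is known, we can simulate $\mathcal N_0$ with $m$ as large as we wish. Then $\ell\to\infty$ while $\gamma\asymp v^{1/b}$. The fourth term is at most $2t^{-\zeta}\gamma^{-1}\int|f-\Pi_\ell f|^\zeta g$. This tends to zero uniformly over $\mathcal F$, by Lemma 2.3(i) and the integrability of $g$. □

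**Proof of Proposition 3.4.** Put $v=(m^{-\kappa}K^{\kappa-2}t^{-\pi})^\beta$ and $\gamma_0=v^{1/b}/\Gamma$. We multiply $\hat W_0$ by factors that damp high values of $g$ at finer scales.

*The weights.* For $i\ge1$, let $k_i=\lceil K2^{-id\kappa/4}\rceil$. Put $D=\prod_ik_i^2=e^{O(\ln^2K)}=m^{o(1)}$ and $\Phi_k=k^{-2}+(1-k^{-2})F_k$. Then $\Phi_1=1$ and, by (2.1), on $[0,1]$,

$$k^{-2}\le\Phi_k\le1,\qquad x\Phi_k(x)\le2k^{-2},\qquad1-\Phi_k(x)\le2k^2x.\tag{4.4}$$

Choose $\ell_0$ with $2^{-\ell_0d}\asymp K/m$. Let $g_i$ be the average of $g$ on the cubes of $\mathcal D_{\ell_0+i}$, and set $\Theta_i=\Phi_{k_i}(g_i/\Gamma)$ and $\Theta=\prod_i\Theta_i$.

On such a cube, the count $Z$ of $\mathcal N_i$ has mean $\lambda_ig_i/\Gamma\le\lambda_i$, for a known $\lambda_i\asymp K2^{-i(d+1)}$. Replacing each power $x^k$ in $\Phi_{k_i}$ by $Z(Z-1)\cdots(Z-k+1)/\lambda_i^k$ gives an unbiased estimator $\hat\Theta_i$ of $\Theta_i$. The coefficient bound of Section 2.1 and the Poisson bound $\mathbb EZ^k\le(\lambda_i+k)^k$ imply

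$$[\hat\Theta_i]_u\le C^{k_i}(1+uk_i/\lambda_i)^{k_i}\le e^{C_uik_i}.$$

Moreover, $\hat\Theta_i=1$ when $k_i=1$, and $\sum_{k_i\ge2}ik_i\le CK$.

Choose $j$ and $\ell$ with $q\asymp(vt^\pi/D)^{1/\kappa}$ and $\gamma\asymp D\gamma_0$. Let $\hat W=D\hat W_0\prod_i\hat\Theta_i$. By independence,

$$W=DW_0\Theta,\qquad[\hat W(x)]_u\le e^{C_uK}/g_\gamma(x),\tag{4.5}$$

where $C_u$ does not depend on $c_*$. Put $3\iota=\rho/\eta'-\rho/\eta>0$. For small $c_*$ and large $m$,

$$nq\gamma_0t^2\asymp nv^{1/\eta}t^{1/\alpha}D^{-1/\kappa}\ge m^{2\iota},\qquad m^{-1}\le v\le m^{-\rho/2}.$$

In particular, $K^2\gamma\to0$ and $k_0\le j\le\ell\le\ell_0$. Also $\nu(I)\le2D|I|$ for $I\in\mathcal D_\ell$. We apply (3.2) with $\zeta=\pi$. Its third term is at most $Cv$.

*The first term.* Suppose that $g\ge\gamma_0$ on half of a cell $I\in\mathcal D_\ell$. We claim that $\nu(I)\ge c|I|$. If $\bar g\ge\gamma$ on $I$, this follows from $D\Theta\ge1$. Otherwise $DW_0\ge c/\gamma_0$ on $I$, and (4.4) gives $\int_I(1-\Theta)\le CK^2\gamma|I|$. So $\Theta\ge1/2$ on three quarters of $I$, and the claim follows.

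Consequently, $\nu(Q)\ge c_0q$ whenever $\{g<\gamma_0\}$ covers at most a quarter of $Q$. The first term is thus at most $4|\{g<\gamma_0\}|\le4v$.

*The second term.* By (4.5), $\mathbb E(\hat S_Q(h)\mid\hat W)$ is an average of $q/\Delta\ge nq\gamma/8$ independent variables whose $[\cdot]_u$ norms are at most $Ce^{C_uK}$. Together with (4.2), this gives

$$t^{-1}[\mathcal E_Q]_u\le Ce^{C_uK}(nq\gamma t^2)^{-1/2}\le Ce^{C_uK}m^{-\iota}.$$

First fix an integer $u\ge\max(2,2/\iota)$, and then take $c_*\le\iota/(2C_u)$. The second term is at most $C/m\le Cv$.

*The fourth term.* Let $J\in\mathcal D_k$. For $\ell<k\le\ell_0$, we have $\nu(J)\le2D\Delta\le C/(mK\gamma_0)$. For $k=\ell_0+i$, (4.4) gives

$$\nu(J)\le C\gamma_0^{-1}\Theta_ig_i|J|\le C\gamma_0^{-1}k_i^{-2}|J|.$$

In both cases, Lemmas 2.1 and 2.3 yield

$$\int|\Pi_kf-\Pi_{k-1}f|^\pi d\nu\le C\gamma_0^{-1}m^{-\kappa}K^{\kappa-2}\,2^{-c|k-\ell_0|}.$$

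Summing the norms, we bound the fourth term by $C\gamma_0^{-1}v^{1/\beta}\le Cv$. □

**Proof of Proposition 3.5.** For a cube $Q$, let $\varphi_Q$ be a rescaled copy of a fixed smooth bump. It takes values in $[0,1]$, is supported inside $Q$, and equals $1$ on the concentric cube $Q^\circ$ of half the side.

For the bound $n^{-\alpha p}$, take $g=1$ and $f=cn^{-\alpha}\sum_Q\pm\varphi_Q$, over a partition into cubes of volume $\asymp n^{-d/(2s+d)}$. These functions lie in $\mathcal F$, and changing one sign has Kullback–Leibler cost at most a small constant. Assouad's lemma (Tsybakov, 2009) gives the bound.

From now on $\kappa<1$. Given $v\le1$ and a small constant $c_2$, let $\gamma=v^{1/b}$, and let $q$ be the largest dyadic volume not exceeding $(c_2v)^{1/\kappa}$. Let $U$ be a union of $\lfloor c_2v/q\rfloor$ dyadic cubes $Q$ of volume $q$, so that $c_2v/2\le|U|\le c_2v$. By Lemma 2.3(ii),

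$$\Big|\sum_{Q\subset U}\pm\varphi_Q\Big|_B\le C.\tag{4.6}$$

Suppose that a function $\tilde g$ satisfies

$$\tilde g=1\text{ off }U,\qquad\tilde g\ge\gamma\text{ on }U,\qquad\|\tilde g\|_a\le1+\sqrt{c_2}.\tag{4.7}$$

Then $1-c_2\le\int\tilde g\le1+\sqrt{c_2}$ and $\|1/\tilde g\|_b\le(1+c_2)^{1/b}$. Hence $g=\tilde g/\int\tilde g$ belongs to $\mathcal G$ when $c_2$ is small.

To finish (i), take $v=n^{-\eta}$, $\tilde g=\gamma$ on $U$, and $f=t_0\sum_{Q\subset U}\pm\varphi_Q$ with a small constant $t_0$. Since $nq\gamma\le1$, Assouad's lemma gives $\mathcal R_n^\circ\ge cv$.

We prove (ii) in five steps.

*Step 1: parameters.* If $a<\infty$, take, with a large constant $C_2$,

$$K=\lceil C_2\ln(e+n^\eta m^{-\rho})\rceil,\qquad v=(mK)^{-\rho},\qquad G=(mK)^{\kappa/(a-\kappa)}.$$

If $a=\infty$, take

$$K=\lceil2\ln m\rceil,\qquad v=(m^{-\kappa}K^{\kappa-2})^\beta,\qquad G=1/(2K^2).$$

Let $\delta$ be the largest dyadic volume not exceeding $1/(120mKG)$. Using $v\gamma=v^{1/\beta}$, we find in both cases

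$$v\gamma/G\asymp\delta^\kappa,\qquad n\delta\gamma\le\gamma/G\le m^{-c_3},\tag{4.8}$$

with $c_3>0$ independent of $C_2$. Thus $\delta\le q$ for large $m$. Moreover, $v\gamma G^{a-1}=1$ if $a<\infty$, and $\gamma+GK^2\le1$ if $a=\infty$. Fix $T=\lceil2/c_3\rceil$. We must prove that $\mathcal R_{n,m}\ge cv$.

*Step 2: the prior.* Take $\Lambda=\Lambda^+-\Lambda^-$ from Lemma 2.2, with $A=\lceil a\rceil$ if $a<\infty$ and $A=0$ otherwise. Let $\Lambda_0$ be the sum of $\Lambda^-$ and the unit mass at $0$, and let $\Lambda_1=\Lambda^+$. These positive measures have the same moments up to order $K$.

Put $z(y)=\gamma+Gy$ and $\mathbf 1=(1,\dots,1)$. Define the law of a pair $(y,\epsilon)\in[0,K^2]\times\{-1,1\}^T$ by

$$c_4\frac\gamma{z(y)}\Lambda_0(dy)\ \text{ for }\epsilon=\mathbf 1,\qquad c_4\frac\gamma{z(y)}\Lambda_1(dy)\ \text{ for each }\epsilon\ne\mathbf 1.$$

The normalizing factor $c_4$ is at most $1$, because of the atom at $0$. Lemma 2.2 gives

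$$\mathbb P(\epsilon\ne\mathbf 1)\le C\gamma/G,\qquad\mathbb Ez\le C\gamma,\qquad\mathbb Ez^a\le C\gamma G^{a-1}\ \text{ if }a<\infty.\tag{4.9}$$

Divide $U$ into dyadic cells $I$ of volume $\delta$, with centers $x_I$. Draw independent copies $(y_I,\epsilon_I)$ of this pair and independent uniform signs $\sigma_Q$. Put $\tilde g=z(y_I)$ on $I$ and $\tilde g=1$ off $U$.

Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ on $[-1,1]^d$ and supported in $[-2,2]^d$. For $1\le\tau\le T$, set $R_\tau=(3T)^\tau/3$ and $\chi_{I,\tau}(x)=\chi\big((x-x_I)/(R_\tau\delta^{1/d})\big)$. Define

$$h_Q=\prod_{I\subset Q}\prod_{\tau=1}^T\big(1-(1-\epsilon_{I,\tau})\chi_{I,\tau}\big),\qquad f=t_0\sum_{Q\subset U}\sigma_Q\varphi_Qh_Q.$$

Each factor lies in $[-1,1]$. It equals $\epsilon_{I,\tau}$ where $\chi_{I,\tau}=1$, and $1$ where $\chi_{I,\tau}=0$.

Let $S$ be the union of the supports of the $\chi_{I,\tau}$ with $\epsilon_I\ne\mathbf 1$. By (4.8) and (4.9),

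$$\mathbb E|S|\le C|U|\gamma/G\le C\delta^\kappa.\tag{4.10}$$

The supports of the $\chi_{I,\tau}$ have bounded overlap, so the derivatives of $h_Q$ of order $k\le N$ are at most $C\delta^{-k/d}$. Apply Lemma 2.3(ii) to $\sum_Q\sigma_Q\varphi_Q(h_Q-1)$, which is supported in $S$. With (4.6), we get $\mathbb E|f|_B\le Ct_0$. Also $|f|\le t_0$.

If $a<\infty$, then $\mathbb E\int_U\tilde g^a\le Cc_2$. If $a=\infty$, then $\tilde g\le1$. By Markov's inequality and (4.7), we can fix $t_0$ and $c_2$ so small that

$$\mathbb P\big((f,g)\notin\mathcal F\times\mathcal G\big)\le1/32.\tag{4.11}$$

*Step 3: a response in a cell makes its signs nearly uniform.* Consider the experiment in which points with responses form a Poisson process of intensity $4n\tilde g$, and points without responses form an independent one of intensity $4m\tilde g$. Let $k_I$ and $k_I'$ be the two counts in $I$. Call $I$ *occupied* if $k_I\ge1$.

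The triples $(k_I,k'_I,\epsilon_I)$ are i.i.d. Given these triples and $\sigma_Q$, the data in $Q$ are generated by placing the points uniformly in their cells and then applying (1.1).

Write $P_k(x)=e^{-x}x^k/k!$. For $k\ge1$, the probability of the triple $(k,k',\epsilon)$ is

$$\frac{4c_4n\delta\gamma}k\int P_{k-1}(4n\delta z(y))\,P_{k'}(4m\delta z(y))\,\Lambda_i(dy),\tag{4.12}$$

with $i=0$ if $\epsilon=\mathbf 1$ and $i=1$ otherwise.

Put $x=4(n+m)\delta G$. The product Poisson law in (4.12) is the image of the Poisson law of mean $xy$ under a Markov kernel that does not depend on $y$. This kernel splits the count binomially, then adds independent Poisson variables of means $4n\delta\gamma$ and $4m\delta\gamma$. Our choice of $\delta$ gives $2xK^2\le K/e^2$. Expanding the exponential and using the matched moments, we get

$$\sum_{k\ge0}\Big|\int P_k(xy)\,(\Lambda_0-\Lambda_1)(dy)\Big|\le C\sum_{l>K}\frac{(2xK^2)^l}{l!}\le Ce^{-K}.$$

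Now modify the law of each triple by averaging (4.12) over $\epsilon$ whenever $k\ge1$. The law of the counts is unchanged, and the change in total variation is at most $Cn\delta\gamma e^{-K}$. For all the cells of one cube $Q$, it is at most $Cnq\gamma e^{-K}$.

Under the modified law, given the counts, the signs $\epsilon_{I,\tau}$ of the occupied cells are independent and uniform. They are also independent of the remaining signs.

*Step 4: these signs hide $\sigma_Q$.* Work in one cube $Q$. Measure distances in the sup norm, in units of $\delta^{1/d}$. For $0\le\tau\le T$, form a graph on the occupied cells by joining two of them when their centers are at distance at most $(3T)^\tau$.

Cells are occupied independently, each with probability at most $Cn\delta\gamma$. There are at most $Cq/\delta$ sets of $T+1$ cells that are connected at range $(3T)^T$. Hence, except with probability $Cnq\gamma(n\delta\gamma)^T$, every component of graph $T$ has at most $T$ cells. Assume that this is so.

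Fix such a component. The graphs $0,\dots,T$ induce $T+1$ successively coarser partitions of it, each with between $1$ and $T$ classes. Two consecutive partitions, of indices $\tau-1$ and $\tau$, must coincide. Choose one cell $I$ in each class of this partition.

Every point in a cell of that class is within $(T-1)(3T)^{\tau-1}+\frac12\le R_\tau$ of $x_I$. Every point in any other occupied cell is at distance more than $3R_\tau-\frac12\ge2R_\tau$. Thus $\chi_{I,\tau}$ equals $1$ on the class and $0$ on all other occupied cells.

Reverse $\epsilon_{I,\tau}$ for all the pairs $(I,\tau)$ chosen in this way, in every component. The choice depends only on the counts, so the reversal preserves the modified conditional law. It changes $h_Q$ to $-h_Q$ at every point of $Q$ that carries a response. On our event, the modified law of the data is therefore the same for $\sigma_Q=1$ and $\sigma_Q=-1$.

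Under the original prior, the two laws of the data in $Q$ are consequently at total variation distance at most

$$Cnq\gamma\big(e^{-K}+(n\delta\gamma)^T\big).\tag{4.13}$$

By (4.8), the second term is at most $C/m$. The same is true of the first term when $a=\infty$. When $a<\infty$, we have $nq\gamma\le nv^{1/\eta}\le(n^\eta m^{-\rho})^{1/\eta}$, so the first term is small for large $C_2$. We can thus make (4.13) at most $1/2$.

*Step 5: conclusion.* Let $\hat f$ be any estimator in the original model. With probability tending to one, the two Poisson processes have at least $n$ and $m-n$ points. On this event, choose that many points at random and apply $\hat f$. Given $(f,\tilde g)$, the chosen sample follows the original model with density $g$. Off this event, put $\hat f=0$.

Set $\hat\sigma_Q=1$ if $\hat f>0$ on at least half of $Q^\circ$, and $\hat\sigma_Q=-1$ otherwise. The data outside $Q$ are independent of the pair formed by $\sigma_Q$ and the data in $Q$. Step 4 therefore gives $\mathbb P(\hat\sigma_Q\ne\sigma_Q)\ge1/4$.

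It follows that, with probability at least $1/8$, at least one eighth of the signs are wrong. Since $f=t_0\sigma_Q$ on $Q^\circ\setminus S$, we then have

$$\|\hat f-f\|_p^p\ge t_0^p\big(2^{-d-4}|U|-|S|\big).$$

By (4.8) and (4.10), $|S|\le2^{-d-5}|U|$ with probability tending to one. Taking (4.11) into account, with probability at least $1/16$ the samples are large enough, $(f,g)$ belongs to $\mathcal F\times\mathcal G$, and the loss is at least $t_0^p2^{-d-5}|U|$. The maximal risk of $\hat f$ is therefore at least $cv$. □

## References

Antoniadis, A., Pensky, M., and Sapatinas, T. (2014). Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. *ESAIM Probab. Stat.*, 18:1–41.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Chesneau, C. (2006). Regression with random design: a minimax study. Preprint hal-00014248v2.

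del Álamo, M., Li, H., and Munk, A. (2021). Frame-constrained total variation regularization for white noise regression. *Ann. Statist.*, 49:1318–1346.

DeVore, R. and Lorentz, G. (1993). *Constructive Approximation*. Springer.

DeVore, R. and Popov, V. (1988). Interpolation of Besov spaces. *Trans. Amer. Math. Soc.*, 305:397–414.

Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.*, 14:1–27.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, 6:135–170.

Göpfert, C., Ben-David, S., Bousquet, O., Gelly, S., Tolstikhin, I., and Urner, R. (2019). When can unlabeled data improve the learning rate? *Conference on Learning Theory*. arXiv:1905.11866.

Hu, A., Green, A., and Tibshirani, R. (2022). The Voronoigram: minimax estimation of bounded variation functions from scattered data. arXiv:2212.14514.

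Lepski, O., Mammen, E., and Spokoiny, V. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.*, 25:929–947.

Ma, C., Pathak, R., and Wainwright, M. (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.*, 51:738–761.

Orlitsky, A., Suresh, A., and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA*, 113:13283–13288.

Pathak, R., Ma, C., and Wainwright, M. (2022). A new similarity measure for covariate shift with applications to nonparametric regression. *International Conference on Machine Learning*.

Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319.

Singh, A., Nowak, R., and Zhu, X. (2008). Unlabeled data: now it helps, now it doesn't. *Advances in Neural Information Processing Systems*, 21.

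Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Valiant, G. and Valiant, P. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *Symposium on Theory of Computing*.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47:857–883.

Zamolodtchikov, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.
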